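# A SHORT CONVERGENCE PROOF FOR NEWTON'S METHOD APPLIED TO $X+A^*X^{-1}A=Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $Q$ is positive definite and that $X+A^*X^{-1}A=Q$ has a positive definite solution. Guo and Lancaster showed that Newton's method, started at $Q$, decreases to the maximal solution $X_+$, and does so quadratically if $\rho(X_+^{-1}A)<1$. They also showed that if $\rho(X_+^{-1}A)=1$ and the unimodular eigenvalues of $X_+^{-1}A$ are semisimple, the convergence is quadratic or linear with rate $1/2$. We give a short, self-contained proof, in which the rate $1/2$ comes from the uniqueness of the positive semidefinite square root. We also show that the convergence is never quadratic when $\rho(X_+^{-1}A)=1$.

## 1. Introduction

This note concerns Newton's method for the matrix equation

$$X+A^*X^{-1}A=Q, \tag{1.1}$$

where $A,Q\in\mathbf C^{m\times m}$ and $Q$ is Hermitian positive definite. Inequalities between Hermitian matrices refer to the semidefinite order. A Hermitian solution $X_+$ is *maximal* if it dominates every Hermitian solution. Engwerda, Ran and Rijkeboer [2] proved that $X_+$ exists whenever (1.1) has a positive definite solution.

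Guo and Lancaster [6] analysed several iterations for $X_+$. We take as their main theorem the convergence theorem for Newton's method [6, Thm. 5.3], restated below as Theorem 2.2. They obtain it by writing (1.1) as a discrete algebraic Riccati equation with zero control weight and quoting the theory of such equations.

The global convergence in that theory goes back to Kleinman [8] and Hewer [7], and was extended in [10], [9] and [4]. The difficult part is the critical case, in which the derivative at $X_+$ is singular. Here [6] relies on a theorem of Guo [4], the discrete counterpart of [5]. Those papers split the Hermitian matrices into the null space of the derivative and a complement, and compare the two components of the error. We know of no simpler treatment, although our account of [4] and [5] is from memory and not from a line-by-line comparison.

Our proof of global convergence is the Kleinman–Hewer argument specialized to (1.1), and we claim no novelty for it. The description of the null space in Lemma 3.1, and the fact that the error lies close to that space, also belong to the approach of [4] and [5]. The simplification is in how the rate $1/2$ is obtained. We write the current error as the Newton step plus the next error. Both summands are positive semidefinite, and after normalization their limits have the same weighted square on each critical eigenspace. Hence the limits are equal, and the error is halved. No bound on the inverse of a nearly singular derivative is needed, and no result on Riccati equations or on Newton's method at singular roots is quoted.

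Sections 2 and 3 contain the whole proof. In Section 4 we show that the quadratic alternative in the critical case never occurs. Guo [4] observed that linear convergence appears to dominate, but we have not found the exclusion in the literature, and the later account [1] retains both alternatives. Section 5 gives brief proofs of some companion results of [6], and an example.

We write $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix.

## 2. Newton's method and its global convergence

The iteration in question is [6, Algorithm 5.2].

**Algorithm 2.1.** Set $L_0=0$ and $X_0=Q$. For $k\ge1$, put $L_k=X_{k-1}^{-1}A$ and determine $X_k$ from

$$X_k-L_k^*X_kL_k=Q-2L_k^*A.$$

**Theorem 2.2** ([6, Thm. 5.3]). *Suppose that (1.1) has a positive definite solution.*

(a) *Algorithm 2.1 is well defined, the $X_k$ are Hermitian, $\rho(L_k)<1$ for all $k$, and $X_0\ge X_1\ge\cdots$. The sequence converges to the maximal solution $X_+$, which is positive definite, and $\rho(X_+^{-1}A)\le1$.*

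(b) *If $\rho(X_+^{-1}A)<1$, the convergence is quadratic: $\|X_{k+1}-X_+\|\le c\|X_k-X_+\|^2$ for some $c$ and all $k$.*

(c) *If $\rho(X_+^{-1}A)=1$ and every unimodular eigenvalue of $X_+^{-1}A$ is semisimple, then either the convergence is quadratic, or*

$$X_{k+1}-X_+=\tfrac12(X_k-X_+)+o(\|X_k-X_+\|). \tag{2.1}$$

*In the latter case $\|X_{k+1}-X_+\|/\|X_k-X_+\|\to1/2$, and the same holds in every norm.*

Let $\Phi_L(H)=H-L^*HL$. If $\rho(L)<1$, then $\Phi_L$ has the inverse $H\mapsto\sum_{j\ge0}(L^*)^jHL^j$, which preserves Hermitian and positive semidefinite matrices. Put

$$\mathcal R(Y)=Y+A^*Y^{-1}A-Q,\qquad C_k=Q-L_k^*A-A^*L_k .$$

Since $L_k^*A$ is Hermitian, the algorithm reads $\Phi_{L_k}(X_k)=C_k$ for $k\ge0$. Completing the square gives, for every $Y>0$,

$$\Phi_{L_k}(Y)=C_k+\mathcal R(Y)-(L_k-Y^{-1}A)^*Y(L_k-Y^{-1}A). \tag{2.2}$$

*Proof of Theorem 2.2(a).* Let $X$ be any positive definite solution. Assume that $\rho(L_k)<1$, as is true for $k=0$. Then $X_k$ is uniquely determined and Hermitian. By (2.2) with $Y=X$,

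$$\Phi_{L_k}(X_k-X)=(L_k-X^{-1}A)^*X(L_k-X^{-1}A)\ge0. \tag{2.3}$$

So $X_k\ge X>0$, and $L_{k+1}$ is defined. Taking $Y=X_k$ in (2.2), first with index $k$ and then with index $k+1$, we get

$$\mathcal R(X_k)=(L_k-L_{k+1})^*X_k(L_k-L_{k+1})\ge0,\qquad \Phi_{L_{k+1}}(X_k)=C_{k+1}+\mathcal R(X_k). \tag{2.4}$$

Also $\Phi_{L_{k+1}}(X)\le C_{k+1}$ by (2.2). Hence $\Phi_{L_{k+1}}(X_k-X)\ge\mathcal R(X_k)$. If $L_{k+1}v=\lambda v$ with $v\neq0$ and $|\lambda|\ge1$, it follows that

$$v^*\mathcal R(X_k)v\le(1-|\lambda|^2)\,v^*(X_k-X)v\le0.$$

By (2.4) this forces $L_kv=L_{k+1}v=\lambda v$, contrary to $\rho(L_k)<1$. Thus $\rho(L_{k+1})<1$, and the induction is complete.

By (2.4), $\Phi_{L_{k+1}}(X_k-X_{k+1})=\mathcal R(X_k)\ge0$. So the $X_k$ decrease to a limit $X_+\ge X$. Then $L_k\to X_+^{-1}A$, which gives $\rho(X_+^{-1}A)\le1$ and, by (2.4), $\mathcal R(X_+)=0$.

As $X$ was arbitrary, $X_+$ dominates all positive definite solutions. There are no other Hermitian solutions. Indeed, every Hermitian solution $Y$ satisfies the factorization (cf. [2])

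$$Q+\lambda A+\bar\lambda A^*=(I+\lambda Y^{-1}A)^*\,Y\,(I+\lambda Y^{-1}A),\qquad|\lambda|=1. \tag{2.5}$$

The outer factors are invertible for all but finitely many $\lambda$. Therefore $Y$ is congruent to $X_+$, and $Y>0$. □

## 3. Rate of convergence

From now on,

$$W=X_+^{-1},\qquad S=WA,\qquad E_k=X_k-X_+,\qquad \varepsilon_k=\|E_k\|.$$

Since $A=X_kL_{k+1}$, we have $S=(I+WE_k)L_{k+1}$. Thus (2.3), with $X=X_+$ and index $k+1$, becomes

$$\Phi_{L_{k+1}}(E_{k+1})=(L_{k+1}-S)^*X_+(L_{k+1}-S)=L_{k+1}^*E_kWE_kL_{k+1}. \tag{3.1}$$

*Proof of Theorem 2.2(b).* The operators $\Phi_{L_k}$ are invertible and converge to the invertible operator $\Phi_S$. Their inverses are therefore bounded, and (3.1) gives $\varepsilon_{k+1}=O(\varepsilon_k^2)$. □

For the rest of this section we assume the hypotheses of (c). Then $\varepsilon_k>0$ for all $k$, because $\rho(L_{k+1})<1=\rho(S)$. Semisimplicity is used only through the following lemma.

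**Lemma 3.1.** *Let $B,M\ge0$ satisfy $\Phi_S(B)=\Phi_S(M)=0$. If $v^*BWBv=v^*MWMv$ for every eigenvector $v$ of $S$ with unimodular eigenvalue, then $B=M$.*

*Proof.* For invertible $P$, we may replace $S,B,M,W$ by $P^{-1}SP$, $P^*BP$, $P^*MP$, $P^{-1}W(P^{-1})^*$. So we may assume that

$$S=\operatorname{diag}(\lambda_1I,\dots,\lambda_rI,S_0),$$

where the $\lambda_j$ are distinct and unimodular, and the last block, if present, has $\rho(S_0)<1$.

Suppose $H=S^*HS$. Letting $n\to\infty$ in $H=(S^*)^nHS^n$ shows that the block row and column belonging to $S_0$ vanish. The other blocks satisfy $H_{ij}=\bar\lambda_i\lambda_jH_{ij}$, so they vanish for $i\ne j$. Hence

$$B=\operatorname{diag}(B_1,\dots,B_r,0),\qquad M=\operatorname{diag}(M_1,\dots,M_r,0).$$

Let $W_j>0$ be the $j$th diagonal block of $W$. The hypothesis says that $B_jW_jB_j=M_jW_jM_j$, that is,

$$(W_j^{1/2}B_jW_j^{1/2})^2=(W_j^{1/2}M_jW_j^{1/2})^2.$$

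Positive semidefinite square roots are unique, so $B_j=M_j$. □

**Lemma 3.2.** *If $\varepsilon_{k-1}^2/\varepsilon_k\to0$ along an infinite set of indices $k$, then $(2E_{k+1}-E_k)/\varepsilon_k\to0$ along that set. In particular, $\varepsilon_{k+1}/\varepsilon_k\to1/2$ along it.*

*Proof.* Let $D_k=E_k-E_{k+1}$. Both $D_k$ and $E_{k+1}$ lie between $0$ and $E_k$. Using $S=(I+WE_k)L_{k+1}$, then (3.1), and then $L_{k+1}=S+O(\varepsilon_k)$, we find for all $k$ that

$$\begin{aligned}\Phi_S(E_{k+1})&=\Phi_{L_{k+1}}(E_{k+1})-L_{k+1}^*(E_kWE_{k+1}+E_{k+1}WE_k)L_{k+1}+O(\varepsilon_k^3)\\ &=S^*(D_kWD_k-E_{k+1}WE_{k+1})S+O(\varepsilon_k^3).\end{aligned} \tag{3.2}$$

Let $(B,M)$ be any limit point, along the given set, of the bounded sequence $(D_k/\varepsilon_k,\ E_{k+1}/\varepsilon_k)$. Since $2E_{k+1}-E_k=E_{k+1}-D_k$, it suffices to show that $B=M$.

Clearly $B,M\ge0$. By (3.2), $\Phi_S(E_{k+1})=O(\varepsilon_k^2)$, so $\Phi_S(M)=0$. Likewise $\Phi_S(E_k)=O(\varepsilon_{k-1}^2)=o(\varepsilon_k)$ along the set, so $\Phi_S(B+M)=0$.

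Finally, if $Sv=\lambda v$ with $|\lambda|=1$, then $v^*\Phi_S(H)v=0$ for every $H$. Apply this to (3.2), divide by $\varepsilon_k^2$, and pass to the limit. The result is $v^*BWBv=v^*MWMv$, and Lemma 3.1 gives $B=M$. □

*Proof of Theorem 2.2(c).* Suppose that the convergence is not quadratic. Then $\varepsilon_{k-1}^2/\varepsilon_k\to0$ along some subsequence. By Lemma 3.2, the set

$$K=\{k:\ \varepsilon_{k+1}\ge\varepsilon_k/4\}$$

is infinite. For $k\in K$ we have $\varepsilon_k^2/\varepsilon_{k+1}\le4\varepsilon_k\to0$, so Lemma 3.2 applies to the set $K+1$. It shows that $k+1\in K$ for every sufficiently large $k\in K$. Hence $K$, and with it $K+1$, contains all large integers. The conclusion of Lemma 3.2 for $K+1$ is now (2.1). □

This completes the proof of Theorem 2.2.

## 4. Exclusion of the quadratic alternative

The next result needs no assumption on the Jordan structure of $S$.

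**Theorem 4.1.** *Suppose that (1.1) has a positive definite solution and that $\rho(X_+^{-1}A)=1$. Then Algorithm 2.1 satisfies $\|X_k-X_+\|\ge\gamma\theta^k$ for some $\gamma,\theta>0$ and all $k$, so its convergence is not quadratic. If, in addition, the unimodular eigenvalues of $X_+^{-1}A$ are semisimple, then (2.1) holds.*

*Proof.* Let $Sv=\lambda v$ with $|\lambda|=1$ and $\|v\|=1$, and put $u_k=X_k^{-1}E_kv$. Then

$$L_{k+1}v=\lambda X_k^{-1}X_+v=\lambda(v-u_k).$$

Since $\rho(L_{k+1})<1$, we have $u_k\ne0$. In particular, $E_0v\neq0$. Evaluating the first equality of (3.1) at $v$ gives

$$v^*E_{k+1}v-(v-u_k)^*E_{k+1}(v-u_k)=u_k^*X_+u_k.$$

Thus $2\operatorname{Re}(u_k^*E_{k+1}v)=u_k^*X_{k+1}u_k\ge\mu\|u_k\|^2$, where $\mu$ is the least eigenvalue of $X_+$. By the Cauchy–Schwarz inequality and $0<X_k\le Q$,

$$\|E_{k+1}v\|\ge\frac\mu2\|u_k\|\ge\frac{\mu}{2\|Q\|}\|E_kv\|.$$

The bound follows with $\gamma=\|E_0v\|$ and $\theta=\mu/(2\|Q\|)$. Quadratic convergence would give $\varepsilon_{k+1}/\varepsilon_k\to0$, which contradicts this bound. The last assertion follows from Theorem 2.2(c). □

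Relation (2.1) says that the doubled step $X_k+2(X_{k+1}-X_k)$, recommended in [4], has error $o(\varepsilon_k)$. In the semisimple critical case this is therefore always so.

## 5. Related results and an example

The condition $\rho(S)<1$ can be expressed through the numerical radius $r(T)=\max_{\|x\|=1}|x^*Tx|$. The equivalence of (ii) and (iii) below is [6, Thm. 6.4], proved there with matrix pencils.

**Corollary 5.1.** *If (1.1) has a positive definite solution, the following are equivalent:*

(i) *Algorithm 2.1 converges quadratically;*

(ii) $\rho(X_+^{-1}A)<1$;

(iii) $r(Q^{-1/2}AQ^{-1/2})<1/2$.

*Proof.* Theorems 2.2 and 4.1 show that (i) and (ii) are equivalent. Since $\rho(S)\le1$, the factorization (2.5) with $Y=X_+$ shows that (ii) holds exactly when $Q+\lambda A+\bar\lambda A^*>0$ for all $|\lambda|=1$. With $T=Q^{-1/2}AQ^{-1/2}$, this means that $1+2\operatorname{Re}(\lambda x^*Tx)>0$ for all unimodular $\lambda$ and all unit vectors $x$. That is (iii). □

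**Remark 5.2.** The fixed point estimates [6, Thms. 2.3 and 2.6] are independent of the above, and can be proved together. Let $Z_0=Q$ and $Z_{n+1}=Q-\sigma A^*Z_n^{-1}A$ with $\sigma=\pm1$. For $\sigma=1$, assume that (1.1) has a positive definite solution.

Like [6], we use two facts from [2] and [3]. The $Z_n$ are positive definite and converge to the maximal solution $Z>0$ of $Z+\sigma A^*Z^{-1}A=Q$. Moreover, $Z_n\ge Z$ for all $n$ if $\sigma=1$, and for odd $n$ if $\sigma=-1$. With $T=Z^{-1}A$ and $F_n=Z_n-Z$,

$$\sigma F_{n+1}=A^*(Z^{-1}-Z_n^{-1})A=T^*F_nZ_n^{-1}A=T^*(F_n-F_nZ_n^{-1}F_n)T.$$

Whenever $F_n\ge0$, this gives $0\le\sigma F_{n+1}\le T^*F_nT$, and so $\|F_{n+1}\|\le\|T\|^2\|F_n\|$. It also gives

$$F_n=\sigma^n(T^*)^nF_0\,(Z_0^{-1}A)\cdots(Z_{n-1}^{-1}A),$$

where $Z_j^{-1}A\to T$. Bounding the product in a submultiplicative norm whose value at $T$ is arbitrarily close to $\rho(T)$, we obtain $\limsup\|F_n\|^{1/n}\le\rho(T)^2$. For $\sigma=-1$, evaluating $Z-T^*ZT=Q>0$ at an eigenvector of $T$ shows that $\rho(T)<1$.

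**Example 5.3.** For $m=1$, $A=1/2$ and $Q=1$, Algorithm 2.1 reads $X_{k+1}=2X_k/(2X_k+1)$. Hence

$$X_k-X_+=\frac1{2(2^{k+1}-1)},$$

in agreement with Theorem 4.1.

In [6, Example 7.2], $Q=I$ and $A$ is symmetric with $Av=v/2$ for $v=(1,1,1)^T$. All iterates are then functions of $A$, and they act on $v$ as the scalar iterates above. So every row of $X_{12}-X_+$ has sum $1/16382\approx6.10\times10^{-5}$, which matches the values reported there.
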